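# Nearly Matching Bounds on the Last-Iterate Rate of the Alternating Direction Approximate Newton Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The alternating direction approximate Newton (ADAN) method of Hager, Ngo, Yashtini, and Zhang minimizes $\phi(Bu)+\frac12\|Au-f\|^2$ using a Barzilai–Borwein approximation to $A^*A$. Its known convergence theorem gives no rate. We prove that if $\phi$ is closed, proper, and convex and a KKT point exists, then the KKT residual of the $k$th iterate is $O(k^{-p})$ for every $p<83/170=0.488\ldots$. The constant is independent of $\phi$ and of the dimension. The result holds for every line search parameter $\gamma\in(0,1)$, whereas the earlier theorem requires $\gamma>1/2$. We also prove that when $\gamma\leqslant0.52$ and the initial curvature estimate equals its lower safeguard, no such dimension-free bound holds with $p>0.499$. For these parameters, ADAN comes close to the worst-case exponent $1/2$ of the exact alternating direction method of multipliers, but does not attain it.

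**Keywords** Convex optimization · Alternating direction method · Indefinite proximal term · Last iterate · Worst-case complexity

**Mathematics Subject Classification** 90C25 · 65K05 · 65J22

## 1 Introduction

This paper concerns the regularized least squares problem

$$\min_u\ \Phi(u):=\phi(Bu)+\tfrac12\|Au-f\|^2, \tag{1.1}$$

where $A$ and $B$ are complex matrices and $\phi$ is closed, proper, and convex. With the splitting $w=Bu$ and a multiplier $b$, the KKT conditions are

$$A^*(Au-f)+B^*b=0,\qquad Bu=w,\qquad b\in\partial\phi(w). \tag{1.2}$$

When $\phi$ is finite-valued, they are solvable exactly when (1.1) has a minimizer.

The alternating direction method of multipliers (ADMM) [6] solves a linear system with matrix $A^*A+\rho B^*B$ in each iteration. In parallel magnetic resonance imaging this is too expensive. The ADAN method of Hager, Ngo, Yashtini, and Zhang [9] replaces $A^*A$ by a Barzilai–Borwein (BB) approximation $\delta_kI$ [1] and takes a safeguarded step in the resulting direction. Theorem 3.2 of [9] states that the iterates converge to a KKT point if $\phi$ is finite-valued, a minimizer exists, and the line search parameter satisfies $1/2<\gamma<1$.

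We determine, to within $0.011$ in the exponent for the usual parameters, how fast this convergence is in the worst case. After the first iteration, ADAN satisfies the inclusion in (1.2) exactly, so we measure its error by

$$R_k=\|A^*(Au^k-f)+B^*b^k\|+\|Bu^k-w^k\|.$$

Theorem 3.1 gives $R_k=O(k^{-p})$ for all $p<83/170$ and $0<\gamma<1$ whenever (1.2) is solvable. Theorem 3.2 shows that a dimension-free bound with $p>0.499$ is false when $\gamma\leqslant0.52$ and $\delta_0=\delta_{\min}$. The experiments in [9] use $\gamma=0.5001$.

For exact ADMM, the last iterate has the rate $O(k^{-1/2})$ by He and Yuan [11]. Davis and Yin [5] improved this to $o(k^{-1/2})$ and showed that the exponent is tight. These proofs use the monotone decrease of the step lengths. Analyses that allow indefinite or variable proximal terms [7,8,15] impose matrix inequalities, which in our setting require $\delta_k$ to be at least a fixed fraction of $\|A\|^2$. The purpose of the BB approximation is to avoid that requirement. ADAN controls the curvature of $A$ only along the steps that it takes, and its step lengths need not decrease.

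For methods with tests of this local kind, the known rates concern averaged iterates or the best iterate. Examples are the $O(1/k)$ ergodic objective bound [10] for the closely related BOSVS algorithm [4], and the bounds in [12,16,17]. Ergodic objective bounds do not give the same rate for the KKT residual, even for ADMM [3]. Faster rates are available for other algorithms that use acceleration or smoothing [13,20]. We know of no earlier last-iterate rate for ADAN, and no earlier lower bound separating it from ADMM.

Several ideas in the proofs come from earlier work. Comparing an iterate with averages of other iterates is a device from the analysis of subgradient methods [18,21]. The covariance inequality in Lemma 3.6 is a form of the transportation formula [2]. Combining quadratic inequalities frequency by frequency is in the spirit of [14]. The lower bound uses slow rotations, as in [5], and convex interpolation, as in [19].

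Section 2 states the algorithm, Sect. 3 proves the upper bound, and Sect. 4 proves the lower bound.

### 1.1 Notation

We write $\langle x,y\rangle=\operatorname{Re}x^*y$, $\|x\|_G^2=\langle x,Gx\rangle$, and $\Delta x^k=x^{k+1}-x^k$. The number $\Lambda$ is an upper bound for $\|A\|$ and $\|B\|$. The letter $C$ denotes positive constants that depend only on $\Lambda$, the parameters of the algorithm, and the exponent under discussion.

## 2 The Algorithm

Let $\nabla\Psi_k=A^*(Au^k-f)+B^*(\rho(Bu^k-w^k)+b^k)$. This is the $u$-gradient of the augmented Lagrangian at the current iterate.

**Algorithm 1** (ADAN [9]). Choose $0<\gamma<1<\tau$, $\rho>0$, $0<\delta_{\min}\leqslant\delta_0$, and $(u^1,w^1,b^1)$. Put $\sigma_0=0$ and $\sigma_{\max}=1$. For $k=1,2,\ldots$:

**Step 1** If $\nabla\Psi_k=0$, put $u^{k+1}=u^k$, $\delta_k=\delta_{k-1}$, $\sigma_k=\sigma_{k-1}$, and go to Step 5. Otherwise, let $s$ be the latest nonzero step $\Delta u^j$ with $j<k$, and compute

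$$\delta_k=\max\Big\{\delta_{\min},\frac{\|As\|^2}{\|s\|^2}\Big\},\qquad d_k=-(\delta_kI+\rho B^*B)^{-1}\nabla\Psi_k,$$

$$\bar\sigma_k=2(1-\gamma)\frac{\delta_k\|d_k\|^2+\rho\|Bd_k\|^2}{\|Ad_k\|^2+\rho\|Bd_k\|^2},\qquad\sigma_k=\min\{\sigma_{\max},\bar\sigma_k\}.$$

**Step 2** If $\delta_k\sigma_{k-1}>\delta_{k-1}\sigma_k$ and $\delta_k>\max\{\delta_{\min},\delta_{k-1}\}$, multiply $\delta_{\min}$ by $\tau$.

**Step 3** If $\sigma_k<\min\{\sigma_{\max},\sigma_{k-1}\}$, divide $\sigma_{\max}$ by $\tau$.

**Step 4** $u^{k+1}=u^k+\sigma_kd_k$.

**Step 5** $w^{k+1}=\arg\min_w\{\phi(w)+\frac\rho2\|w-Bu^{k+1}-\rho^{-1}b^k\|^2\}$.

**Step 6** $b^{k+1}=b^k+\rho(Bu^{k+1}-w^{k+1})$.

If there is no earlier nonzero step, the quotient in Step 1 is replaced by $\delta_0$. In [9], $s=u^k-u^{k-1}$, so our rule only completes the definition when that vector is zero or unavailable. The denominator of $\bar\sigma_k$ is positive, since $Ad_k=Bd_k=0$ would give $\langle\nabla\Psi_k,d_k\rangle=0$. We call iteration $k$ *active* if $\nabla\Psi_k\neq0$.

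Replacing $B,w,b,\phi$ by $\sqrt\rho B,\sqrt\rho w,b/\sqrt\rho,\phi(\cdot/\sqrt\rho)$ leaves $u^k$ unchanged, so we take $\rho=1$ from now on. In active iterations, define

$$P_k=\sigma_k^{-1}\delta_kI+(\sigma_k^{-1}-1)B^*B.$$

In other iterations put $P_k=P_{k-1}$, with $P_0=\delta_0I$. With $z^k=w^k+b^k$, the iteration satisfies

$$P_k\Delta u^k+A^*(Au^k-f)+B^*(z^{k+1}-w^k)=0,\qquad Bu^{k+1}=z^{k+1}-b^k. \tag{2.1}$$

Moreover, $b^k\in\partial\phi(w^k)$ for $k\geqslant2$, and hence

$$\langle w^k-w^j,b^k-b^j\rangle\geqslant0\qquad(j,k\geqslant2). \tag{2.2}$$

We shall work with

$$y^k=(u^k,z^k),\quad \xi^k=\Delta y^k,\quad a_k=\|\xi^k\|,\quad G_k=\operatorname{diag}(P_k,I),\quad g^k=G_k\xi^k.$$

The matrix $A$ acts on a pair through its first component, so $A\xi^k=A\Delta u^k$.

## 3 Convergence Analysis

Let $D$ be the distance from $(u^1,w^1,b^1)$ to the set of KKT points. The main results are the following.

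**Theorem 3.1** *Suppose that $\phi$ is closed, proper, and convex and that (1.2) has a solution. For every choice of parameters in Algorithm 1, the iterates converge to a KKT point. For every $p<83/170$,*

$$R_k\leqslant CDk^{-p}\qquad(k\geqslant1), \tag{3.1}$$

*where $C$ depends only on $p$, $\Lambda$, and the parameters. In addition, with problem-dependent constants,*

$$\big|\phi(w^k)+\tfrac12\|Au^k-f\|^2-\min\Phi\big|=O(k^{-p}),$$

*and $\Phi(u^k)-\min\Phi=O(k^{-p})$ if $\phi$ is finite-valued.*

**Theorem 3.2** *Fix parameters with $\gamma\leqslant0.52$ and $\delta_0=\delta_{\min}$. There are $\Lambda,c>0$ with the following property. For infinitely many $k$, there is a solvable problem (1.1), with $\|A\|,\|B\|\leqslant\Lambda$ and $\phi$ finite-valued and polyhedral, and a starting point with $D>0$, such that*

$$R_k\geqslant cDk^{-0.499}.$$

*The problem and its dimension depend on $k$.*

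The rest of this section proves Theorem 3.1. The first lemma collects what is needed from the safeguards. It refines Lemmas 3.3–3.4 and Corollary 3.5 of [9].

**Lemma 3.3** *We have $C^{-1}I\preceq G_k\preceq CI$. There is a set $\mathcal E$ of at most $C$ indices such that*

$$\|A\Delta u^k\|^2\leqslant\|\Delta u^k\|_{P_k}^2\qquad(k\notin\mathcal E). \tag{3.2}$$

*The numbers $v_k=\|G_{k+1}-G_k\|+\mathbf 1_{\mathcal E}(k)$ satisfy $\sum_kv_k\leqslant C$.*

*Proof* Let $\bar\delta$ be the initial $\delta_{\min}$, and put $\hat\delta=\max\{\delta_0,\Lambda^2\}$. The BB quotient is at most $\hat\delta$, so Step 2 can act only while $\delta_{\min}<\hat\delta$. Since $\bar\sigma_k\geqslant\sigma_*:=2(1-\gamma)\bar\delta/\hat\delta$, Step 3 can act only while $\sigma_{\max}>\sigma_*$. Thus these steps act at most $C$ times, and in active iterations

$$\bar\delta\leqslant\delta_k\leqslant\tau\hat\delta,\qquad\min\{1,\sigma_*/\tau\}\leqslant\sigma_k\leqslant1.$$

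This gives the bounds on $G_k$.

Let $j<k$ be consecutive active iterations, in neither of which a safeguard acts. Then $\sigma_j\leqslant\sigma_{\max}$ and $\delta_j\geqslant\delta_{\min}$ when the tests of iteration $k$ are made. Step 3 therefore gives $\sigma_k\geqslant\sigma_j$. Step 2 gives either $\delta_k/\sigma_k\leqslant\delta_j/\sigma_j$ or $\delta_k\leqslant\delta_j$, and the second alternative implies the first. Consequently,

$$\|A\Delta u^j\|^2\leqslant\delta_k\|\Delta u^j\|^2\leqslant(\delta_j/\sigma_j)\|\Delta u^j\|^2\leqslant\|\Delta u^j\|_{P_j}^2.$$

Let $\mathcal E$ consist of the active indices $j$ not covered by this argument. There are at most $C$ of them. Finally, the bounded sequences $1/\sigma_k$ and $\delta_k/\sigma_k$, taken over active iterations, increase at most $C$ times. Their total variations are therefore at most $C$. ∎

**Lemma 3.4** *Let $\omega_k$ be finitely many real numbers with sum zero. Write $[x]=\sum\omega_kx^k$ and $[x^+]=\sum\omega_kx^{k+1}$. Then*

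$$\langle[g],[y^+]\rangle+\langle A[y],A[y^+]\rangle+\langle[w],[b]\rangle=0. \tag{3.3}$$

*Also, $C^{-1}a_k\leqslant R_k\leqslant Ca_k$ for all $k$, and $a_{k+1}\leqslant Ca_k$ for $k\geqslant2$.*

*Proof* Apply $[\cdot]$ to (2.1), and pair the first equation with $[u^+]$. The second equation turns the term involving $B^*$ into

$$\langle[z^+]-[w],[z^+]-[b]\rangle=\langle[\Delta z],[z^+]\rangle+\langle[w],[b]\rangle.$$

This proves (3.3). Next, (2.1) is equivalent to

$$A^*(Au^k-f)+B^*b^k=-P_k\Delta u^k-B^*\Delta z^k,\qquad Bu^k-w^k=\Delta z^k-B\Delta u^k.$$

The linear map of $\xi^k$ on the right and its inverse have norm at most $C$, because $P_k+B^*B\succeq C^{-1}I$. Hence $R_k$ and $a_k$ are comparable. For $k\geqslant2$, (2.2) gives $\|\Delta w^k\|^2+\|\Delta b^k\|^2\leqslant\|\Delta z^k\|^2$, so $R_{k+1}\leqslant R_k+Ca_k$. ∎

We will often use the identity

$$2\langle X,X'\rangle=\tfrac12\|X+X'\|^2-\tfrac12\|X'-X\|^2. \tag{3.4}$$

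**Lemma 3.5** *If a KKT point exists, then the iterates converge to a KKT point and $\sum_ka_k^2\leqslant CD^2$.*

*Proof* Let $(u^*,w^*,b^*)$ be a KKT point. Put $y^*=(u^*,w^*+b^*)$ and $E_k=\|y^k-y^*\|_{G_k}^2$. The KKT point is a constant solution of (2.1), so (3.3) also holds for the difference between iterate $k$ and this point. Monotonicity of $\partial\phi$ and (3.4) give

$$\|y^{k+1}-y^*\|_{G_k}^2+\|\xi^k\|_{G_k}^2-\tfrac12\|A\xi^k\|^2\leqslant E_k\qquad(k\geqslant2).$$

Use (3.2) if $k\notin\mathcal E$, and $a_k^2\leqslant CR_k^2\leqslant CE_k$ otherwise. We obtain

$$E_{k+1}+C^{-1}a_k^2\leqslant(1+Cv_k)E_k.$$

For the KKT point nearest to the start, $a_1\leqslant CR_1\leqslant CD$, and hence $E_2\leqslant CD^2$. The bound on $\sum a_k^2$ follows.

The iterates are bounded, since $w^k$ and $b^k$ are nonexpansive functions of $z^k$ for $k\geqslant2$. As $R_k\to0$ and $\partial\phi$ has a closed graph, every cluster point is a KKT point. For such a point, $E_k$ converges and has a subsequence tending to zero. Thus the whole sequence converges. ∎

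Lemma 3.5 bounds only the smallest residual. The next lemma is a first step toward the last one. It shows that a suitable average of past steps controls the following $N^2$ steps.

For a probability vector $\pi$ on finitely many indices $j\geqslant2$, let $\bar\xi,\bar g,\bar w,\bar b$ be the $\pi$-averages, and put

$$\bar y=\sum_j\pi_jy^{j+1},\qquad c=\sum_j\pi_j\langle w^j-\bar w,b^j-\bar b\rangle.$$

Averaging (2.2) over both indices shows that $c\geqslant0$.

**Lemma 3.6** *Let $\pi$ be supported in $\{2,\ldots,t-1\}$, let $N\geqslant1$ be an integer, and put*

$$\Omega=\|y^t-\bar y\|^2+a_{t-1}^2+Nc+N^2(\|\bar\xi\|^2+\|\bar g\|^2).$$

*Then $\sum_{k=t}^{t+N^2-1}a_k^2\leqslant C\Omega$. Also, $\|y^k-y^j\|^2\leqslant C\Omega$ whenever $t\leqslant j\leqslant k\leqslant t+N^2$ and $k-j\leqslant N$.*

*Proof* Put $h=1/N$ and $\vartheta=h/(1+h)$. Start from $\pi^t=\pi$, and let $\pi^{k+1}$ be $(1-\vartheta)\pi^k$ plus the mass $\vartheta$ at $k$. A subscript $k$ refers to averages under $\pi^k$. Define $e_k=y^k-\bar y_k$ and $r_k=\bar g_k-hG_ke_k$. Direct substitution gives

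$$(1+h)e_{k+1}=e_k+\xi^k,\qquad r_{k+1}=\frac{r_k}{1+h}+h(G_k-G_{k+1})e_{k+1}, \tag{3.5}$$

and $\bar\xi_{k+1}-he_{k+1}=(\bar\xi_k-he_k)/(1+h)$. Let $m_l=\sqrt\Omega+\max_{t\leqslant k\leqslant l}\|e_k\|$. It follows that

$$\|\bar\xi_k\|\leqslant Chm_k,\qquad\sum_{k=t}^{l-1}\|r_k\|\leqslant C\sqrt\Omega+C\sum_{k=t}^{l-1}v_{k-1}m_k. \tag{3.6}$$

Put $\Gamma_k=\langle w^k-\bar w_k,b^k-\bar b_k\rangle$. Averaging (2.2) over $j$ gives $\Gamma_k+c_k\geqslant0$. Therefore

$$c_{k+1}-c_k=-\vartheta c_k+\vartheta(1-\vartheta)\Gamma_k\leqslant\vartheta(2-\vartheta)\Gamma_k.$$

Since $c_l\geqslant0$, we conclude that $\sum_{k=t}^{l-1}\Gamma_k\geqslant-2Nc\geqslant-2\Omega$.

Apply (3.3) with $\omega$ equal to the unit mass at $k$ minus $\pi^k$. In this case

$$[y^+]=(1+h)e_{k+1},\qquad[g]=(1+h)G_k(e_{k+1}-e_k)-r_k,\qquad[y^+]-[y]=\xi^k-\bar\xi_k.$$

Using (3.4) and $(1+h)(e_{k+1}-e_k)=\xi^k-he_k$, we find

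$$(1+h)^2\big(\|e_{k+1}\|_{G_k}^2-\|e_k\|_{G_k}^2\big)+\|\xi^k-he_k\|_{G_k}^2-\tfrac12\|A(\xi^k-\bar\xi_k)\|^2\leqslant-2\Gamma_k+4\|r_k\|\|e_{k+1}\|.$$

The last two terms on the left total at least $\frac14\|\xi^k\|_{G_k}^2-C(h^2+v_k)m_k^2$. For $k\notin\mathcal E$, this follows from (3.2) and (3.6). For $k\in\mathcal E$, use $a_k\leqslant Ca_{k-1}\leqslant Cm_k$.

Put $\eta_k=h^2+v_{k-1}+v_k$, and sum the inequality over $k$. By (3.6), for $t<l\leqslant t+N^2$,

$$\|e_l\|^2+\sum_{k=t}^{l-1}a_k^2\leqslant C\Omega+C\sum_{k=t}^{l-1}\eta_km_k^2+Cm_l\Big(\sqrt\Omega+\sum_{k=t}^{l-1}\eta_km_k\Big). \tag{3.7}$$

The right side is nondecreasing in $l$, so it also bounds $m_l^2$ up to a constant. Since $\sum\eta_k\leqslant C$ on this range, the Young and Cauchy–Schwarz inequalities give $m_l^2\leqslant C\Omega+C\sum_{k=t}^{l-1}\eta_km_k^2$. The discrete Gronwall inequality yields $m_l^2\leqslant C\Omega$. The first assertion now follows from (3.7). The second follows from $y^k-y^j=e_k-e_j+h\sum_{i=j+1}^ke_i$, which is a consequence of (3.5). ∎

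Two scalar functions, extended continuously to zero, will describe averages over a window:

$$S(x)=\frac{\sin^2(x/2)}{(x/2)^2},\qquad F(x)=\frac{12(1-S(x))}{x^2}.$$

The functions $S$, $F$, and $xF'$ vanish at infinity, and $F(x)$ is comparable to $\min\{1,x^{-2}\}$.

**Lemma 3.7** *For real $x$, we have $S\leqslant F\leqslant1$ and $-xF'\leqslant\frac45(1-S)$.*

*Proof* The bound $F\leqslant1$ follows from $\cos x\leqslant1-x^2/2+x^4/24$. The bound $S\leqslant F$ is the classical inequality $\csc^2y\geqslant y^{-2}+1/3$ with $y=x/2$. The last assertion is equivalent to the nonnegativity of

$$30x(x-\sin x)+(x^2-60)(x^2-2+2\cos x)=8\sum_{j\geqslant4}(-1)^{j+1}(j-3)(j-5)\frac{x^{2j}}{(2j)!}.$$

For $x^2\geqslant60$, both terms on the left are nonnegative. For $x^2\leqslant60$, the terms of the series with $j\geqslant6$ alternate and decrease in size. The sum is then at least $8(x^8/8!)(1-3x^4/11880)\geqslant0$. ∎

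For a given terminal index $T$, let

$$\mathcal A(n)=\frac1n\sum_{k=T-n}^{T-1}a_k^2.$$

Trivially, $\mathcal A(n)\leqslant Q\mathcal A(Qn)$. The main estimate replaces $Q$ by a small power of $Q$ when the metric varies little.

**Proposition 3.8** *Let $2/85<\alpha\leqslant1/30$. There is a constant $C_0$ such that, for every integer $Q>100$, there are $\varepsilon>0$ and $n_0$ with the following property. If $n\geqslant n_0$, $T\geqslant Qn+2$, and $\sum_{k=T-Qn}^{T-n-1}v_k\leqslant\varepsilon$, then*

$$\mathcal A(n)\leqslant C_0Q^\alpha\mathcal A(Qn).$$

*Here $C_0$ depends only on $\alpha$, $\Lambda$, and the parameters, while $\varepsilon$ and $n_0$ may also depend on $Q$.*

*Proof* The case $\mathcal A(Qn)=0$ is trivial. All the relations to be used are homogeneous, so we normalize $\mathcal A(Qn)=1$. Constants in $O(\cdot)$ may depend on $Q$, but $C$ does not. The symbol $o(\cdot)$ refers to $n\to\infty$ and $\varepsilon\to0$ with $Q$ fixed, uniformly in the problem.

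Put $G=G_{T-n}=\operatorname{diag}(P,I)$. For $T-Qn\leqslant k<T-n$, we have $\|G_k-G\|\leqslant\varepsilon$ and, taking $\varepsilon<1$, $k\notin\mathcal E$.

Some index in the first half of $[T-Qn,T)$ has $a_k^2\leqslant3$. Apply Lemma 3.6 with the unit mass at that index and $N=\lceil\sqrt{Qn}\rceil$. This gives

$$\|y^k-y^j\|^2=O(n)\quad\text{for }j,k\in[T-Qn/3,T],\ |k-j|\leqslant\lceil\sqrt{Qn}\rceil. \tag{3.8}$$

Fix a smooth nonzero function $\chi\geqslant0$ supported in $[3/85,3\alpha/2]\subset[1/30,1/20]$. For real $m\in[10,\sqrt Q]$, define

$$M=\lceil m\sqrt n\rceil,\qquad r=r_t=\frac{T-t}{m^2n},\qquad\chi_t=\chi(r_t).$$

The weights $\chi_t$ vanish unless $10n/3\leqslant T-t\leqslant Qn/20$. For large $n$, all windows used below therefore lie in $[T-Qn/3,T-2n]$. All estimates are uniform in $m$.

The proof has five parts. We derive an inequality on windows of length $M$, pass to frequencies, bound the dissipation from below, integrate over $m$, and apply Lemma 3.6 once more.

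**Part 1** Let $\pi$ be uniform on $I_t=\{t,\ldots,t+M-1\}$, with associated quantities $\bar y$, $\bar\xi_t$, $\bar g_t$, $c_t$. Put $X_k=A(y^k-\bar y)$ and

$$\mathcal D_t=\frac1M\sum_{k\in I_t}\big(\|\xi^k\|_{G_k}^2+2\langle X_k,X_{k+1}\rangle\big).$$

Apply (3.3) with the unit mass at $k$ minus $\pi$, and sum over $k\in I_t$. Since $\sum_{k\in I_t}(y^{k+1}-\bar y)=0$, the result is

$$\sum_{k\in I_t}\big(\langle G_k\xi^k,y^{k+1}-\bar y\rangle+\langle X_k,X_{k+1}\rangle\big)+Mc_t=0.$$

Expand the first inner product into squares, and use (3.8) to control the changes of metric. We obtain

$$\|y^{t+M}-\bar y\|_{G_t}^2-\|y^t-\bar y\|_{G_t}^2+M\mathcal D_t+2Mc_t=O\Big(n\sum_{k\in I_t}v_k\Big). \tag{3.9}$$

Let $\mathcal S_t=M^{-1}\sum_{j<k}\|y^k-y^j\|_{G_t}^2$, where $j,k\in I_t$. This is the sum of squared deviations of these $M$ points from their mean $\bar y-\bar\xi_t$. Hence

$$\mathcal S_{t+1}-\mathcal S_t=\|y^{t+M}-\bar y\|_{G_t}^2-\|y^t-\bar y\|_{G_t}^2+M\|\bar\xi_t\|_{G_t}^2+O(Mnv_t).$$

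Substitute this into (3.9), discard $c_t\geqslant0$, multiply by $\chi_t/M$, and sum over $t$. The errors total $O(\varepsilon n)$. Summation by parts, with $\chi_{t-1}-\chi_t=\chi'(r_t)/(m^2n)+O(n^{-2})$, yields

$$\sum_t\Big(\tfrac1{12}\chi'(r_t)V_t+\chi_t\big(\mathcal D_t-\|\bar\xi_t\|_G^2\big)\Big)\leqslant o(n), \tag{3.10}$$

where

$$V_t=\frac{12}{M^4}\sum_{j<k;\ j,k\in I_t}\|y^k-y^j\|_G^2.$$

In this step we replaced $G_t$ by $G$ and $M^2$ by $m^2n$. The cost is $o(n)$ because $\sum_tV_t$ and $\sum_t\|\bar\xi_t\|^2$ are $O(n)$ on the range considered.

**Part 2** Let $\ell=\lceil n^{3/4}\rceil$. For a sequence $x^k$, define a nonnegative measure on $[-\pi,\pi]$ by

$$d\mu_t=\frac1{2\pi\ell}\Big\|\sum_{k=t}^{t+\ell-1}x^ke^{-\mathrm ik\theta}\Big\|^2d\theta.$$

We write $\mu_t^u,\mu_t^z,\mu_t^A$ for the cases $x=P^{1/2}\Delta u$, $x=\Delta z$, and $x=A\Delta u$.

Consider a quadratic form $H_t=\sum_{0\leqslant i,j\leqslant L}H_{ij}\langle x^{t+i},x^{t+j}\rangle$ whose real coefficients do not depend on $t$. Suppose that $L=O(\sqrt n)$ and $\sum|H_{ij}|=O(1)$. Its *symbol* is $\hat H(\theta)=\sum H_{ij}\cos((i-j)\theta)$. For $\omega_t=\chi(r_t)$ or $\omega_t=\chi'(r_t)$, we claim that

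$$\sum_t\omega_tH_t=\sum_t\omega_t\int\hat H\,d\mu_t+o(n). \tag{3.11}$$

Indeed, $\int\cos(j\theta)\,d\mu_t=\ell^{-1}\sum_{k=t}^{t+\ell-j-1}\langle x^k,x^{k+j}\rangle$, and $|\omega_{t+1}-\omega_t|=O(1/n)$. For each pair $i,j$, the corresponding sums on both sides of (3.11) thus have the form

$$\sum_k\big(\omega_k+O(L/\ell+\ell/n)\big)\langle x^k,x^{k+|i-j|}\rangle.$$

The claim follows from $\sum\|x^k\|^2=O(n)$. The total masses of the measures $\mu_t$ also sum to $O(n)$, so a symbol may be changed uniformly by $o(1)$.

From now on, let $\mu_t=\mu_t^u+\mu_t^z$, $\lambda=2-2\cos\theta\in[0,4]$, and $x=m\sqrt n\,\theta$. As forms in $G^{1/2}\xi$, the quantities $\|\bar\xi_t\|_G^2$ and $V_t$ have symbols

$$\frac{\sin^2(M\theta/2)}{M^2\sin^2(\theta/2)}\qquad\text{and}\qquad\frac{12}{M^4}\sum_{j=1}^{M-1}(M-j)\frac{\sin^2(j\theta/2)}{\sin^2(\theta/2)}.$$

These equal $S(x)+o(1)$ and $F(x)+o(1)$ uniformly in $\theta$. For bounded $x$, the second expression converges as a Riemann sum. For large $x$, all four functions are $O(x^{-2})$.

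**Part 3** Write $\mathcal I^u(\psi)=\sum_t\chi_t\int\psi\,d\mu_t^u$, and define $\mathcal I^z$ and $\mathcal I^A$ in the same way. We establish three inequalities. First, (3.2) gives

$$\mathcal I^A(1)\leqslant\mathcal I^u(1)+o(n). \tag{3.12}$$

Second, fix a finite real sequence $q_j$ with transform $\hat q$, and put $\eta^t=\sum_jq_j\xi^{t+j}$. Apply (3.3) with the coefficients for which $[y]=\eta^t$. Then $[y^+]=\eta^{t+1}$. Also, $[g]=G\Delta\eta^t$ up to an error of order $\varepsilon$ times a sum of $O(1)$ nearby $a_k$. Since $4\langle[w],[b]\rangle\leqslant\|[z]\|^2$, we have

$$\sum_t\chi_t\Big(2\langle G\Delta\eta^t,\eta^{t+1}\rangle+2\langle A\eta^t,A\eta^{t+1}\rangle+\tfrac12\Big\|\sum_jq_j\Delta z^{t+j}\Big\|^2\Big)\geqslant-o(n).$$

By (3.11), with $\nu=|\hat q|^2$,

$$\mathcal I^u(\nu\lambda)+\mathcal I^z\big(\nu(\lambda+\tfrac12)\big)+\mathcal I^A\big(\nu(2-\lambda)\big)\geqslant-o(n). \tag{3.13}$$

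Third, let $Y_k=X_k+X_{k+1}$, so that $Y_{k+1}-Y_k=A(\xi^k+\xi^{k+1})$. Suppose that $\psi=|\hat q|^2$ satisfies $\lambda\psi\leqslant1$. Parseval's identity, applied to $Y$ extended by zero outside $I_t$, gives

$$\sum_{k\in I_t}\|Y_k\|^2\geqslant\sum_k\Big\|\sum_jq_jA(\xi^{k+j}+\xi^{k+j+1})\Big\|^2.$$

The outer sum on the right is over the $M-O(1)$ values of $k$ for which all indices involved lie in $I_t$. Together with (3.4) and (3.11), this implies

$$\sum_t\chi_t\mathcal D_t\geqslant\mathcal I^u(1)+\mathcal I^z(1)+\mathcal I^A\big(\tfrac12(4-\lambda)\psi-\tfrac12\big)-o(n). \tag{3.14}$$

Every continuous nonnegative function of $\lambda$ is a uniform limit of functions $|\hat q|^2$, as one sees by approximating its square root with cosine polynomials. A slight rescaling preserves the condition $\lambda\psi\leqslant1$. We may therefore take

$$\nu=\frac{2\min\{1,\lambda\}}{1+2\lambda},\qquad\psi=\min\{1,\lambda^{-1}\}.$$

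Subtract the left side of (3.13) from the right side of (3.14). The integrand of $\mathcal I^A$ becomes $\frac12(4-\lambda)\psi-\frac12-\nu(2-\lambda)$. For $\lambda\leqslant1$, it is nonnegative, because $\nu(2-\lambda)\leqslant1$. For $1\leqslant\lambda\leqslant4$, it equals

$$\frac{2-\lambda}{\lambda(1+2\lambda)}=-\frac1{18}+\frac{(4-\lambda)(9-2\lambda)}{18\lambda(1+2\lambda)}\geqslant-\frac1{18}.$$

Now apply (3.12). The integrands of $\mathcal I^u$ and $\mathcal I^z$ become $\frac{17}{18}-\nu\lambda$ and $(1-\lambda)_+$. Since $\nu\lambda\leqslant\frac89\min\{1,\lambda\}$, both are at least $\frac{17}{18}(1-\lambda)_+$. Substitution into (3.10) gives

$$\sum_t\int\Big[\tfrac1{12}\chi'(r)F(x)+\chi(r)\Big(\tfrac{17}{18}(1-\lambda)_+-S(x)\Big)\Big]d\mu_t\leqslant o(n). \tag{3.15}$$

**Part 4** Multiply (3.15) by $m^{2\alpha-3}$ and integrate over $10\leqslant m\leqslant\sqrt Q$. The measures $\mu_t$ do not depend on $m$. Since $m\,\partial_mr=-2r$ and $m\,\partial_mx=x$,

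$$m^{2\alpha-3}\chi'(r)F(x)=-\partial_m\Big(\frac{m^{2\alpha-2}\chi(r)F(x)}{2r}\Big)+m^{2\alpha-3}\chi(r)\frac{2\alpha F+xF'}{2r}.$$

Apart from the boundary terms, the integrand is $m^{2\alpha-3}\chi(r)$ times

$$J=\frac{\alpha F}{12r}+\frac{xF'}{24r}+\tfrac{17}{18}(1-\lambda)_+-S.$$

On the support of $\chi$, we have $3/85\leqslant r\leqslant3\alpha/2$. Lemma 3.7 therefore gives

$$J\geqslant\tfrac1{18}S-\tfrac{17}{18}(1-S)+\tfrac{17}{18}(1-\lambda)_+-S=-\tfrac{17}{18}\min\{1,\lambda\}.$$

Thus $J\geqslant-o(1)$ when $|\theta|\leqslant n^{-1/4}$. When $|\theta|>n^{-1/4}$, the functions $F$, $xF'$, and $S$ are $o(1)$, and the same conclusion holds.

It remains to compare the boundary terms. At $m=\sqrt Q$, use $F\leqslant1$ and the fact that the masses of the relevant $\mu_t$ sum to at most $CQn$. For $m=10$, we obtain

$$\sum_t\chi_t\int F(x)\,d\mu_t\leqslant CQ^{\alpha-1}Qn+o(n)\leqslant CQ^\alpha n. \tag{3.16}$$

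**Part 5** Keep $m=10$, and put $W_t=M^{-2}(\|y^t-\bar y\|_G^2+\|y^{t+M}-\bar y\|_G^2)$. We have

$$\bar y-y^t=\sum_{j=0}^{M-1}(1-j/M)\xi^{t+j},\qquad y^{t+M}-\bar y=\sum_{j=0}^{M-1}(j/M)\xi^{t+j}.$$

Abel summation bounds the symbol of $W_t$ by $C\min\{1,x^{-2}\}\leqslant CF(x)$. By (3.11) and (3.16), $\sum_t\chi_tW_t\leqslant CQ^\alpha n$.

Let $\Omega_t$ be the quantity in Lemma 3.6 for the uniform distribution on $I_t$, the starting index $t+M$, and $N=M$. To estimate it, use $M\bar\xi_t=y^{t+M}-y^t$ and

$$\|\bar g_t-G\bar\xi_t\|^2\leqslant\varepsilon^2M^{-1}\sum_{k\in I_t}a_k^2.$$

Also, (3.9) and (3.4) give $Mc_t\leqslant C\|y^t-\bar y\|^2+C\sum_{k\in I_t}a_k^2+O(\varepsilon n)$. Hence

$$\Omega_t\leqslant CM^2W_t+C(1+\varepsilon^2M)\sum_{k\in I_t}a_k^2+O(\varepsilon n).$$

It follows that $\sum_t\chi_t\Omega_t\leqslant CQ^\alpha n^2+o(n^2)$. Since $\sum_t\chi_t\geqslant n/C$, some $t$ with $\chi_t>0$ has $\Omega_t\leqslant CQ^\alpha n$. For this $t$, we have $T-5n\leqslant t$, $t+M\leqslant T-n$, and $M^2\geqslant100n$. Lemma 3.6 then gives $n\mathcal A(n)\leqslant CQ^\alpha n$. ∎

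*Proof of Theorem 3.1* Convergence was proved in Lemma 3.5. We may assume $p>0$. Since $1-2p>2/85$, we can choose $\alpha\in(2/85,1/30]$ with $\alpha<1-2p$. Next choose $Q>100$ with $C_0Q^\alpha\leqslant Q^{1-2p}$. Take $\varepsilon$ and $n_0\geqslant2$ from Proposition 3.8, and put $n_j=Q^jn_0$.

For $T\geqslant2n_0$, let $i$ be the largest index with $n_i\leqslant T/2$. The intervals $[T-n_{j+1},T-n_j)$, $j<i$, are disjoint. By Lemma 3.3, at most $C/\varepsilon$ of them have $\sum v_k>\varepsilon$. For these, use $\mathcal A(n_j)\leqslant Q\mathcal A(n_{j+1})$. For all others, Proposition 3.8 gives $\mathcal A(n_j)\leqslant Q^{1-2p}\mathcal A(n_{j+1})$. Therefore

$$a_{T-1}^2\leqslant n_0\mathcal A(n_0)\leqslant Cn_i^{1-2p}\mathcal A(n_i)\leqslant CT^{-2p}\sum_ka_k^2.$$

Lemmas 3.4 and 3.5 now give (3.1). They also cover the remaining indices $T<2n_0$.

Let $(u^*,w^*,b^*)$ be the limit. For $k\geqslant2$, convexity places $\phi(w^k)+\frac12\|Au^k-f\|^2-\min\Phi$ between $\langle b^*,w^k-Bu^k\rangle$ and

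$$\langle A^*(Au^k-f)+B^*b^k,u^k-u^*\rangle+\langle b^k,w^k-Bu^k\rangle.$$

Both are $O(R_k)$. If $\phi$ is finite-valued, it is Lipschitz on bounded sets, so $\phi(Bu^k)-\phi(w^k)=O(R_k)$ as well. ∎

## 4 A Slowly Convergent Family

This section proves Theorem 3.2. After scaling $u$, $w$, and $b$, we may assume $\rho=\delta_0=\delta_{\min}=1$. This changes $R_k$ and $D$ only by fixed factors. When $f=0$ and $\delta_k=\sigma_k=1$, equations (2.1) become

$$\Delta u^k+A^*Au^k+B^*(b^{k+1}+\Delta w^k)=0,\qquad\Delta b^k=Bu^{k+1}-w^{k+1}. \tag{4.1}$$

We first construct a solution of (4.1), and then choose $\phi$ so that $b^k\in\partial\phi(w^k)$.

The solution has two kinds of coordinates. Slowly rotating coordinates are switched on one after another, which makes the steps grow. By themselves, they would violate monotonicity of $\partial\phi$. Rapidly oscillating coordinates restore the subgradient inequalities while remaining too small to activate the safeguards.

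### 4.1 The Fast Coordinates

**Lemma 4.1** *There are real diagonal $2\times2$ matrices $A_0,B_0$ and a finitely supported real solution $(U^k,W^k,\Theta^k)_{k\in\mathbb Z}$ of (4.1) for these matrices, with the following properties. The correlation $K(j)=\sum_k\langle\Theta^k,W^{k+j}\rangle$ satisfies*

$$K(0)>0.99,\qquad K(j)<K(0)\quad(j\neq0).$$

*Both $\sum_k\|A_0\Delta U^k\|^2$ and $\sum_k\|B_0\Delta U^k\|^2$ are at most $36.5$.*

*Proof* Let $\mathsf S$ be the forward shift. For scalars $B=\beta$ and $A=\kappa\beta$, with $\kappa\in\{0,1\}$, any finitely supported sequence $X$ generates a solution of (4.1):

$$U=-\beta^{-1}(2-\mathsf S^{-1})X,\quad\Theta=\big((1+\beta^{-2})(\mathsf S-1)+\kappa\big)X,\quad W=\beta U-(1-\mathsf S^{-1})\Theta.$$

To check this, eliminate $W$ from the first equation of (4.1). It becomes

$$\big((1+\beta^2)(\mathsf S-1)+\kappa\beta^2\big)U+\beta(2-\mathsf S^{-1})\Theta=0.$$

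Let $\varrho(j)=\sum_kX^kX^{k+j}$. Then

$$\sum_k|\beta\Delta U^k|^2=14\varrho(0)-18\varrho(1)+4\varrho(2). \tag{4.2}$$

As $\beta\to\infty$, the pair $(\Theta,W)$ tends to $(\mathsf SX,(\mathsf S^{-1}-1-\mathsf S)X)$ if $\kappa=1$, and to $((\mathsf S-1)X,-\mathsf SX)$ if $\kappa=0$. The limiting correlations are, respectively,

$$\varrho(j-2)-\varrho(j-1)-\varrho(j)\qquad\text{and}\qquad\varrho(j+1)-\varrho(j).$$

Let $E$ be the autocorrelation of a smooth nonnegative bump function of unit $L^2$ norm. It is smooth and compactly supported. It satisfies $E\geqslant0$, $E(0)=1$, and $1-E(x)\geqslant c_1\min\{x^2,1\}$ for some $c_1>0$. The sequence $E_j=E(j/N)$ is positive definite and finitely supported. By the Fejér–Riesz theorem, it is the autocorrelation of a finite real sequence.

In the first coordinate take $\kappa=1$ and $\varrho(j)=(-1)^jE_j$. In the second take $\kappa=0$ and $\varrho(j)=3E_j$. The limiting total correlation is

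$$K_\infty(j)=(-1)^j(E_{j-2}+E_{j-1}-E_j)+3(E_{j+1}-E_j).$$

For odd $j$, it is $-E_j+O(1/N)$. For even $j$,

$$K_\infty(j)=E_j+(E_{j-2}+E_{j-1}-5E_j+3E_{j+1}).$$

The difference operator in parentheses annihilates affine sequences. Its value is thus $N^{-2}$ times a function of $j/N$ that is bounded and Lipschitz uniformly in $N$. Hence $K_\infty(0)=1+O(N^{-2})$, and for even $j\neq0$,

$$K_\infty(0)-K_\infty(j)\geqslant c_1\min\{j^2/N^2,1\}-O(N^{-2})\min\{|j|/N,1\}.$$

This is positive for large $N$. The two contributions (4.2) tend to $36$ and $0$ as $N\to\infty$. Fix a large $N$ and then a large $\beta$. Only finitely many lags have nonzero correlation, so all the strict inequalities persist. ∎

### 4.2 The Slow Coordinates

Put $\alpha=1/500$ and $L_i=1.1^i$. Choose integers $i_0<I$, and let $s_0=\lceil L_{i_0}\rceil$ and $T=\lfloor L_I\rfloor$. We index time by $k=-s$, where $s_0\leqslant s\leqslant T$. In this section, $o(1)$ refers to $i_0\to\infty$, uniformly in $I$ and $k$.

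Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0.01]$ and $1$ on $[0.99,\infty)$, with $\chi'\leqslant1.05$. For each $i_0\leqslant i\leqslant I$, introduce one complex coordinate with $A=0$ and $B=\beta_i=L_{i+1}^{-1/2}$. Define its amplitude $h_i>0$ by

$$\beta_i^2h_i^2=L_i^{-\alpha}-L_{i+1}^{-\alpha}\quad(i<I),\qquad\beta_I^2h_I^2=L_I^{-\alpha}.$$

Omitting the subscript $i$ on $\beta$ and $h$, put

$$\zeta=(1+\mathrm i\beta)^{-1},\qquad m_k=h\,\chi\Big(\frac{L_{i+1}+k}{L_{i+1}-L_i}\Big),\qquad x^k=m_k\zeta^k,$$

$$b^k=-\frac{x^k-x^{k-1}}\beta,\qquad w^k=\frac{\beta x^k-b^k+b^{k-1}}{1+\beta^2},\qquad u^k=x^k-\beta w^k.$$

These sequences satisfy (4.1). Expanding the definitions gives

$$b^k=\zeta^k\Big(\mathrm im_{k-1}-\frac{m_k-m_{k-1}}\beta\Big),$$

$$(1+\beta^2)w^k=\zeta^{k-1}\Big(\frac{m_k-2m_{k-1}+m_{k-2}}\beta-\mathrm i(m_k-m_{k-2})\Big).$$

The coordinate vanishes for $s\geqslant L_{i+1}$. For $0\leqslant s\leqslant L_{i+1}$, we have $1\leqslant|\zeta^k|\leqslant\sqrt e$. Since $L_{i+1}-L_i=1/(11\beta^2)$, the first differences of $m_k$ are at most $11.55\beta^2h$, and its second differences are $O(\beta^4h)$. Consequently,

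$$|b^k|\leqslant(\sqrt e+o(1))h,\qquad|\Delta b^k|=O(\beta h),\qquad|w^k|\leqslant(23.1\sqrt e+o(1))\beta^2h.$$

For large $i_0$, $w^k$ vanishes in coordinate $i$ unless $L_i<s<L_{i+1}$. At each time, therefore, at most one slow coordinate has $w^k\neq0$, and it has $i<I$. For that coordinate, $\beta^2h^2\leqslant(1.1^\alpha-1)s^{-\alpha}$. Since $46.2\,e\,(1.1^\alpha-1)<0.02395$, the slow coordinates satisfy

$$|\langle b^k-b^l,w^k\rangle_{\rm slow}|\leqslant0.024\,s^{-\alpha} \tag{4.3}$$

for all times $l$, and also when $b^l$ is replaced by zero. If $|l-k|$ is bounded by a fixed constant, the left side is $o(s^{-\alpha})$.

Finally, choose $i<I$ with $L_i\leqslant s\leqslant L_{i+1}$. Every coordinate $j>i$ then has constant amplitude and $|\Delta u^k|\geqslant\beta_jh_j$. Summing over these coordinates gives

$$\|\Delta u^k\|^2\geqslant L_{i+1}^{-\alpha}\geqslant0.999\,s^{-\alpha}. \tag{4.4}$$

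### 4.3 Proof of Theorem 3.2

For each integer $j\in[s_0/2,2T]$, append two coordinates with matrices $A_0,B_0$ and values

$$(j^{-\alpha}/40)^{1/2}\,(U^{k+j},W^{k+j},\Theta^{k+j}).$$

The combined sequences satisfy (4.1). The norms of the combined matrices $A$ and $B$ are bounded independently of $I$.

At time $k=-s$, only the appended coordinates with $j=s+O(1)$ are nonzero. Hence

$$\langle b^l,w^k\rangle_{\rm fast}=\frac{s^{-\alpha}}{40}\big(K(k-l)+o(1)\big),$$

and this quantity is exactly zero when $|k-l|$ exceeds a fixed number $J_0$.

We claim that, for large $i_0$ and all times $k,l$,

$$\langle b^k,w^k\rangle\geqslant\max\{0,\langle b^l,w^k\rangle\}. \tag{4.5}$$

For $0<|k-l|\leqslant J_0$, the fast coordinates give a margin of a fixed multiple of $s^{-\alpha}$ by Lemma 4.1, while the slow contribution is $o(s^{-\alpha})$. For $|k-l|>J_0$, and for the comparison with zero, use (4.3) and $0.99/40>0.024$. This proves (4.5).

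Define

$$\phi(w)=\max\Big\{0,\ \max_{-T\leqslant l\leqslant-s_0}\langle b^l,w\rangle\Big\},\qquad f=0.$$

This function is finite-valued, convex, and polyhedral. By (4.5), $b^k\in\partial\phi(w^k)$ at every time. The origin is a KKT point.

By Lemma 4.1, (4.4), and $\beta_i=o(1)$, a sufficiently large $i_0$ also gives

$$\|A\Delta u^k\|^2\leqslant0.92\|\Delta u^k\|^2,\qquad\|B\Delta u^k\|^2\leqslant0.92\|\Delta u^k\|^2.$$

Fix such an $i_0$, and start ADAN from the point at time $-T$. We check by induction that it follows the constructed sequence. The first inequality gives $\delta_k=1$, so $d_k=\Delta u^k$ by (4.1). Since $2(1-\gamma)\geqslant0.96$,

$$\bar\sigma_k\geqslant0.96\,\frac{1+0.92}{0.92+0.92}>1.$$

Thus $\sigma_k=1$, and neither safeguard acts. The inclusion $b^{k+1}\in\partial\phi(w^{k+1})$ and (4.1) show that Steps 5 and 6 return the prescribed values.

At the starting time, the only nonzero slow coordinate is coordinate $I$, and the fast coordinates have squared norm $O(T^{-\alpha})$. Therefore

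$$D^2=O(h_I^2+1)=O(T^{1-\alpha}).$$

Also $D>0$, because the first step is nonzero. Iteration number $T-s_0$ corresponds to $s=s_0+1$. By (4.4) and Lemma 3.4, its residual is bounded below by a positive constant independent of $I$. Letting $I\to\infty$ and using $(1-\alpha)/2=0.499$ completes the proof. ∎

## 5 Conclusion

Whenever a KKT point exists, ADAN converges for every $\gamma\in(0,1)$, and its last iterate satisfies a dimension-free residual bound with any exponent below $83/170$. For $\gamma\leqslant0.52$ and $\delta_0=\delta_{\min}$, let $p^*$ be the supremum of the exponents for which (3.1) holds for every $\Lambda$. Theorems 3.1 and 3.2 give

$$0.488<p^*\leqslant0.499.$$

Testing the curvature only along the steps therefore costs a positive but small amount in the worst-case exponent.

The constants in the proofs are large, and we have not tried to optimize them. We have not determined $p^*$ exactly. Since the examples grow in dimension, it also remains open whether a single finite-dimensional problem can have a residual that is not $O(k^{-1/2})$.
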